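# When Do Electrostatic Field Lines Define a Map? Sharp Transport Theorems for Capacitor Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacitor Chain Field Matching (C²FM) moves a source distribution to a target along the field lines of an infinite chain of charged plates. However, its transport theorem is proved for compactly supported densities, whereas data are often singular and computed chains are finite. We address both points. First, for an arbitrary target on $\mathbb R^D$, we prove that the transport is a deterministic map whenever the source gives no mass to sets of Hausdorff dimension at most $D-1$. This threshold is sharp. For a source with a density on a set of finite $(D-1)$-dimensional measure, the field lines branch exactly on the rectifiable part of the set. They also branch for densities on manifolds of lower dimension, while some fractal sources of arbitrarily small dimension are transported deterministically. Second, for compactly supported data, a chain of $2C+1$ capacitors misses the target by $O(C^{-D/(D+1)})$ in total variation. This order is attained whenever $D\ge2$ and the two means differ.

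## 1 Introduction

Electrostatic generative models treat data as charge and produce samples by following field lines. Poisson flow (Xu et al., 2022) uses one plate to generate data from noise. Electrostatic Field Matching (Kolesov et al., 2025, EFM) uses two plates to connect two data distributions. Some of its lines leave the capacitor, so exact transport requires random choices.

C²FM (Anonymous, 2027) repeats the plates periodically, which confines the lines to one slab. Its main theorem states that the resulting field-line map $T$ satisfies $T_\#\mathbb P=\mathbb Q$ for compactly supported $\mathbb P,\mathbb Q$.

However, confinement does not by itself produce a map. The field can be singular on the source plate, so many lines may leave one point, as they do from a point charge. This raises a question: for which sources does the starting point determine the line?

We show that the answer depends on the dimension and flatness of the source. The key observation is that the flow of a positively charged plate contracts the hyperbolic metric of the half-space. The contraction can stall only where the charge lies close to a hyperplane.

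Our **contributions** are as follows:

- We prove deterministic transport for every source that vanishes on sets of dimension at most $D-1$ and every target, with no density, support or moment assumption (§3.1).
- We show that rectifiability decides the question on sets of finite $(D-1)$-dimensional measure, and that rectifiable sources branch in every lower dimension (§3.1).
- We extend these results to finite chains and find the exact order of their transport error (§3.2).

## 2 Background

We recall the chain in §2.1, its transport theorem in §2.2, and some geometry in §2.3.

### 2.1 The capacitor chain

Let $\mathbb P,\mathbb Q$ be Borel probability measures on $\mathbb R^D$. Write $n=D+1$ and $X=(x,z)\in\mathbb R^n$, and identify $y\in\mathbb R^D$ with $(y,0)$. Let $\kappa=2/S_D$, where $S_D$ is the area of the unit sphere in $\mathbb R^n$, and put

$$g(X)=\kappa\frac{X}{|X|^{n}},\qquad G(x,z)=\lim_{C\to\infty}\sum_{|j|\le C}g(x,z-2jL).$$

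The chain field in the slab $0<z<L$ is

$$E(x,z)=\int G(x-y,z)\,d\mathbb P(y)-\int G(x-y,z-L)\,d\mathbb Q(y).\tag{1}$$

This is twice the field of Anonymous (2027) and has the same lines. Keeping only $|j|\le C$ gives the finite-chain field $E_C$. For $z>0$, the axial component $p_z=g_z(\cdot,z)$ is the Cauchy density of scale $z$.

### 2.2 The C²FM transport theorem

Anonymous (2027, Theorems 3.1 and 3.2) obtain $E_z>0$ and $T_\#\mathbb P=\mathbb Q$. Three limitations remain.

1. **Regular data.** The proof uses compact supports and pointwise values of densities.
2. **Existence of the map.** The definition of $T$ presupposes one line per source point.
3. **Finite chains.** The field error is $O(C^{-D})$, but the corresponding endpoint bound depends on the individual trajectory. It gives no rate for the generated distribution.

### 2.3 Flatness and rectifiability

Balls $B(x,r)\subset\mathbb R^D$ are closed, and $\mathcal H^k$ is Hausdorff measure. A Borel set is *$k$-rectifiable* if countably many Lipschitz images of $\mathbb R^k$ cover it up to an $\mathcal H^k$-null set. For $k=0$ this means countable. A set is *purely $k$-unrectifiable* if it meets every $k$-rectifiable set in an $\mathcal H^k$-null set.

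We measure flatness by a mass-normalized version of the numbers of Jones (1990):

$$\beta(x,r)^2=\inf_{H}\frac1{\mathbb P(B(x,r))}\int_{B(x,r)}\frac{\operatorname{dist}(y,H)^2}{r^2}\,d\mathbb P(y)\le1,$$

where $H$ runs over affine hyperplanes of $\mathbb R^D$.

## 3 Deterministic Transport by Capacitor Chains

### 3.1 Main theoretical result

We parametrize a line by its height, so that $\gamma'(z)=(E_x/E_z)(\gamma(z),z)$, and label it by $\gamma(L/2)$. The first statement is preparatory.

**Proposition 3.1 (Flux law).** *For all $\mathbb P,\mathbb Q$ and $0<z<L$, the function $E_z(\cdot,z)$ is a strictly positive probability density. If $\gamma(L/2)$ has density $E_z(\cdot,L/2)$, then almost surely $\gamma$ extends continuously to $[0,L]$. Moreover, $\gamma(z)$ has density $E_z(\cdot,z)$, while $\gamma(0)\sim\mathbb P$ and $\gamma(L)\sim\mathbb Q$.*

Let $\eta$ be this law on lines, and let $\eta_x$ be its conditional law given $\gamma(0)=x$. The *branching set* is

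$$\Sigma=\{x:\eta_x\text{ is not a Dirac mass}\}.$$

Outside $\Sigma$, all the flux leaving $x$ follows one line $\gamma_x$, and we put $T(x)=\gamma_x(L)$.

**Theorem 3.2 (Where field lines branch).** *Let $\mathbb P,\mathbb Q$ be arbitrary Borel probability measures on $\mathbb R^D$.*

*(a) Up to a $\mathbb P$-null set, $\Sigma$ has Hausdorff dimension at most $D-1$. Also, $\liminf_{r\to0}\beta(x,r)=0$ for $\mathbb P$-a.e. $x\in\Sigma$.*

*(b) If $S$ is purely $(D-1)$-unrectifiable, $\mathcal H^{D-1}(S)<\infty$ and $\mathbb P|_S\ll\mathcal H^{D-1}$, then $\mathbb P(\Sigma\cap S)=0$.*

*(c) If $S$ is $k$-rectifiable, $0\le k\le D-1$, and $\mathbb P|_S\ll\mathcal H^k$, then $\eta_x$ has no atoms for $\mathbb P$-a.e. $x\in S$.*

The proofs are given in Appendices A–C. Say that a measure *ignores small sets* if it vanishes on all sets of Hausdorff dimension at most $D-1$.

**Corollary 3.3 (Sharp transport theorem).** *If $\mathbb P$ ignores small sets, then for every $\mathbb Q$ the map $T$ is defined $\mathbb P$-a.e. and $T_\#\mathbb P=\mathbb Q$. If $\mathbb Q$ also ignores small sets, then $T$ is invertible almost everywhere.*

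*Suppose instead that $\mathbb P\ll\mathcal H^{D-1}|_S$ with $\mathcal H^{D-1}(S)<\infty$, and that $\mathbb Q$ ignores small sets. Then the field-line coupling is given by a map if and only if $\mathbb P$ vanishes on all $(D-1)$-rectifiable sets.*

*Proof.* The first claim follows from (a) and Proposition 3.1. Exchanging the plates reverses the lines. So if $\mathbb Q$ ignores small sets, almost every line is determined by its endpoint. This gives invertibility, and shows that the coupling is a map exactly when $\mathbb P(\Sigma)=0$. Finally, split $S$ into rectifiable and purely unrectifiable parts and apply (b) and (c). □

Small dimension alone does not force branching. Let $\mathbb P$ be the product of $D$ uniform two-piece Cantor measures of ratio $a<1/2$. Every small ball centred on the support contains a rescaled copy of $\mathbb P$ of comparable size and mass. Thus $\beta$ is bounded below, and (a) gives a deterministic map onto every target. Yet the dimension $D\log2/\log(1/a)$ can be arbitrarily small.

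### 3.2 Finite capacitor approximation

For $C\ge0$ put $h=(2C+1)L$ and

$$\mathbb P_C=\tfrac12(\mathbb P+p_h*\mathbb Q),\qquad \mathbb Q_C=\tfrac12(\mathbb Q+p_h*\mathbb P).$$

Let $\eta^C_x$ be the conditional flux law of the infinite chain for this pair. Let $\widehat{\mathbb Q}_C$ be the law of $\gamma(L)$ when $x\sim\mathbb P$ and $\gamma\sim\eta_x^C$. By (a) below, this is the distribution generated by the finite chain when its lines are stopped at $z=L$.

**Theorem 3.4 (Finite-chain transport).**

*(a) In the slab, $E_C$ is exactly twice the infinite-chain field of $(\mathbb P_C,\mathbb Q_C)$.*

*(b) If $\mathbb P,\mathbb Q$ have compact support, then $\mathrm{TV}(\widehat{\mathbb Q}_C,\mathbb Q)=O(C^{-D/(D+1)})$.*

*(c) If in addition $D\ge2$ and the means of $\mathbb P$ and $\mathbb Q$ differ, there is $c>0$ such that, for all large $C$,*

$$\widehat{\mathbb Q}_C\{|x|\ge c\,C^{D/(D+1)}\}\ge c\,C^{-D/(D+1)}.$$

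*Hence the order in (b) is exact, and the Wasserstein distance $W_1(\widehat{\mathbb Q}_C,\mathbb Q)$ does not tend to zero.*

The proof is given in Appendix D. Since $p_h*\mathbb Q$ has a density, the dimension bound and parts (b) and (c) of Theorem 3.2 hold for every finite chain. This includes the forward lines of EFM, which correspond to $C=0$.

## 4 Relation to Other Methods

The closest result is the C²FM theorem, from which we take the construction and the maximum-principle argument for $E_z>0$. It relies on Interaction Field Matching (Manukhov et al., 2026), whose theorem concerns continuous, compactly supported distributions and a possibly stochastic map.

Beckmann Transport Models (Lee et al., 2026) prove Coulomb transport from a smooth positive density to a smooth manifold of codimension at least two. They explicitly leave singular sources aside. For Gaussian probability flows, Cont (2026) shows that data on a sphere admit no ambient regular Lagrangian flow from the data endpoint. The hypothesis of Corollary 3.3 is the one under which McCann (1995) constructs monotone transport maps, by a different mechanism.

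Measuring families of lines by flux goes back to Brelot & Choquet (1951), and Proposition 3.1 is a form of the superposition principle (Ambrosio et al., 2008, Chapter 8). Flux-distributed gradient lines were recently used to study the dimension of harmonic measure (arXiv:2612.15393). Our contraction is a Coulomb counterpart of the one-sided Hessian bound for Gaussian mixtures, used for example by Mikulincer & Shenfeld (2023). The dimension bound uses entropy averaging as in Hochman & Shmerkin (2012), and §C.3 follows the pattern of the Lévy–Ottaviani maximal inequality. The geometric inputs are theorems of Tolsa (2015) and Edelen et al. (2025).

## 5 Inference

The C²FM sampler draws $x_0\sim\mathbb P$ and an independent $\zeta\sim p_1$, and starts at $(x_0+z\zeta,z)$ for a small $z$. Let $Y_z$ be the endpoint of the exact line through this point.

**Proposition 5.1 (Vanishing launch offset).** *As $z\to0$, the pair $(x_0,Y_z)$ converges in law to $(\gamma(0),\gamma(L))$ with $\gamma\sim\eta$. If $\mathbb P(\Sigma)=0$, then $Y_z\to T(x_0)$ in probability.*

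The proof is given in Appendix A. Thus $T$ is the map that the sampler computes in the limit. If the source has a density on a lower-dimensional manifold and the target has a density on $\mathbb R^D$, the launch noise instead keeps a non-vanishing effect on the output.

## 6 Discussion and Limitations

We found the dimension threshold for deterministic electrostatic transport and the exact order of the truncation error.

Theorem 3.2 does not classify all measures. For example, it leaves open some asymptotically flat sources of dimension $D-1$ that vanish on all sets of finite $\mathcal H^{D-1}$ measure. Uniqueness of lines is always meant up to a family of zero flux. The constants in Theorem 3.4 depend on $D$, $L$ and the data, so it does not predict the error at a given $C$ in high dimension. All results concern exact fields.

## References

L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

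L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. Capacitor chain field matching for electrostatic generative modeling. Submitted to ICLR, 2027.

M. Brelot, G. Choquet. Espaces et lignes de Green. *Ann. Inst. Fourier* 3, 1951.

R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846, 2026.

N. Edelen, A. Naber, D. Valtorta. Quantitative Reifenberg theorem for measures. *Math. Z.* 310:45, 2025. Numbering as in arXiv:1612.08052.

M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.

P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

A. Kolesov, S. Manukhov, V. Palyulin, A. Korotin. Field matching: an electrostatic paradigm to generate and transfer data. ICML, 2025.

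C.-K. Lee et al. Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692, 2026.

S. Manukhov, A. Kolesov, V. Palyulin, A. Korotin. Interaction field matching: overcoming limitations of electrostatic models. ICLR, 2026.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.

R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 1995.

D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: part I. *Calc. Var. PDE* 54, 2015. Numbering as in arXiv:1501.01569.

*Universal dimension drop for harmonic measure*. arXiv:2612.15393, 2026.

Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. NeurIPS, 2022.

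## A Proof of the Flux Law

Unless stated otherwise, $c$ and the constants in $\lesssim$ depend only on $D$ and $L$. We freely use the standard covering, differentiation, density and tangent-plane theorems (Mattila, 1995; Ambrosio et al., 2000, Chapter 2).

*Proof of Proposition 3.1.* **The kernel.** Pairing $j$ with $-j$ shows that the series for $G_z-g_z$ converges uniformly on $|z|\le L$. So does the series for $\nabla(G-g)$. The function $G_z$ is odd and $2L$-periodic in $z$. Comparing the series for $G_x$ with an integral shows that, on $|z|\le L$, the difference $G_x-g_x$ is bounded and

$$|G_x|\lesssim|X|^{-D}+|x|^{1-D},\qquad G_x=c_0\frac{x}{|x|^D}+O(|x|^{-D}),\quad c_0>0.\tag{2}$$

Consequently, for $0<z\le L/2$,

$$E=E^0+E^1,\qquad E^0(X)=\int g(X-y)\,d\mathbb P(y),\qquad |E^1|+|\nabla E^1|+|E^1_z|/z\lesssim1.\tag{3}$$

The harmonic function $G_z$ vanishes at infinity and on both plates away from the origin, where $G_z=g_z+O(z)$. The maximum principle gives $0<G_z\le p_z$ in the slab. The Fourier transforms of the partial sums converge boundedly to

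$$e^{-|\xi|z}-e^{-|\xi|(2L-z)}+e^{-|\xi|(2L+z)}-\dots=\frac{\sinh(|\xi|(L-z))}{\sinh(|\xi|L)}.$$

So $G_z(\cdot,z)$ has mass $1-z/L$, and

$$E_z(\cdot,z)=G_z(\cdot,z)*\mathbb P+G_z(\cdot,L-z)*\mathbb Q\tag{4}$$

is a positive probability density. It tends weakly to $\mathbb P$ as $z\to0$ and to $\mathbb Q$ as $z\to L$.

**No escape.** Let $I(R)=\int_0^L\int_{B(0,R)}|E_x|\,dx\,dz$. By (2), the integral of $|G_x(x-y,z)-G_x(x-y',z-L)|$ over this cylinder is $O(R)$ uniformly in $y,y'$, and $O(\log R)$ for fixed $y,y'$. Dominated convergence gives $I(R)=o(R)$.

Since $\operatorname{div}E=0$, the lines that survive to height $z$ have density $E_z(\cdot,z)$ on the set they reach. Their expected horizontal length inside $B(0,R)$ is therefore at most $I(R)$. Lines that start in $B(0,R/2)$ and leave $B(0,R)$ have probability at most $2I(R)/R\to0$.

Almost every line is thus bounded, defined on $(0,L)$ and of finite length. The assertions about its marginals follow. □

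For the clock $\dot X=E(X)$, the expected time spent over $B(0,R)$ is the volume of the cylinder. Hence almost every line also has *finite travel time*.

*Proof of Proposition 5.1.* The laws of $x_0+z\zeta$ and $\gamma(z)$ both dominate $G_z(\cdot,z)*\mathbb P$. We can therefore couple $(x_0,\zeta)$ with $\gamma\sim\eta$ so that

$$\Pr[x_0+z\zeta=\gamma(z)]\ge1-z/L.\tag{5}$$

On this event $Y_z=\gamma(L)$. Also $x_0-\gamma(0)\to0$ in probability, which proves the first claim. Both $x_0$ and $\gamma(0)$ have law $\mathbb P$, so Lusin's theorem gives

$$f(x_0)-f(\gamma(0))\to0\quad\text{in probability for every Borel }f.\tag{6}$$

Take $f=T$. □

## B Proof of the Main Theorem: One Line per Point

### B.1 Hyperbolic contraction

With $a=X-y$, define

$$w(X)=\kappa\int|a|^{-n}d\mathbb P(y),\qquad M(X)=\kappa\int\frac{a\otimes a}{|a|^{n+2}}\,d\mathbb P(y).$$

Then $E^0_z=zw$ and $\nabla E^0=wI-nM$. Let $\lambda(X)\in[0,1]$ be the smallest eigenvalue of $M/w$.

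Let $d$ be the distance of the hyperbolic metric $|dX|/z$, and put

$$\rho(X,X')=\frac{|X-X'|^2}{zz'}=4\sinh^2\frac{d(X,X')}2.$$

**Lemma B.1 (Contraction).** *Two distinct solutions of $\dot X=E(X)$ in $0<z\le L/2$ satisfy*

$$\frac d{dt}\log\rho(X,X')\le c-\mathcal D,\qquad\mathcal D\ge0.$$

*If $\rho\le N$, then $\mathcal D\gtrsim_N w(X)\lambda(X)$.*

*Proof.* Put $a=X-y$, $b=X'-y$ and $\Delta=a-b$. The derivative equals

$$\frac{2\Delta\cdot(E(X)-E(X'))}{|\Delta|^2}-\frac{E_z(X)}z-\frac{E_z(X')}{z'}.$$

By (3), $E^1$ contributes at most a constant. For $E^0$ use the identity

$$2(a-b)\cdot(sa-s'b)-(s+s')|a-b|^2=(s-s')(|a|^2-|b|^2)$$

with $s=|a|^{-n}$ and $s'=|b|^{-n}$. It shows that $E^0$ contributes $-\mathcal D$, where

$$\mathcal D=\frac\kappa{|\Delta|^2}\int(|a|^{-n}-|b|^{-n})(|b|^2-|a|^2)\,d\mathbb P\ge0.$$

If $\rho\le N$, then $z'\asymp_Nz$ and $|\Delta|\lesssim_Nz$, so $|a|\asymp_N|b|$. The integrand is then $\gtrsim_N|a|^{-n-2}(|a|^2-|b|^2)^2$. Since $a\cdot e_z=z$,

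$$|a|^2-|b|^2=2v\cdot a,\qquad v=\Delta-\frac{|\Delta|^2}{2z}e_z,\qquad|v|^2\ge\frac{z'}z|\Delta|^2.$$

Thus $\mathcal D\gtrsim_N v\cdot Mv/|\Delta|^2\gtrsim_Nw\lambda$. □

### B.2 Good scales

To use the lemma, we must show that lines with a common source stay at bounded hyperbolic distance. The obstacle is that $|E_x|/E_z$ can be large.

Put $\theta(x,r)=\mathbb P(B(x,r))/r^D$. Call $(x,r)$ *$K$-good* if $r\le L/2$ and

$$1+|E^0(x,r)|\le K\theta(x,r).$$

We have $w(x,r)\asymp\int(r+|x-y|)^{-n}d\mathbb P$ and $|\nabla E^0|\lesssim w$. Hence, for $x'\in B(x,r)$,

$$\theta(x,4r)+|E^0(x',r)-E^0(x,r)|\lesssim E^0_z(x,r).\tag{7}$$

**Lemma B.2.** *For $\mathbb P$-a.e. $x$ there is $K$ such that $(x,r)$ is $K$-good for arbitrarily small $r$.*

*Proof.* The components of $E^0$ are the Poisson and conjugate Poisson integrals of $\mathbb P$. Their maximal function $E^*(x)=\sup_{z>0}|E^0(x,z)|$ satisfies the weak-type bound $|\{E^*>\tau\}|\lesssim1/\tau$ (Stein, 1970, Chapters II–III). The bound for measures follows by applying the $L^1$ bound to $p_s*\mathbb P$ and letting $s\to0$.

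For $\mathbb P$-a.e. $x$, the limit of $\theta(x,r)$ as $r\to0$ exists in $(0,\infty]$. Where it is finite, $\mathbb P$ is absolutely continuous, so $E^*<\infty$ a.e. and the claim follows.

Where it is infinite, let $r_\tau(x)\le\tau^{-1/D}$ be the largest $r$ with $\theta(x,r)\ge\tau$. Summing over dyadic annuli gives $E_z^0(x,r_\tau)\lesssim\tau$. Let $Z_\tau$ be the set of such $x$ with $|E^0(x,r_\tau)|>K\tau$. For large $K$ and $x\in Z_\tau$, (7) gives $E^*>K\tau/2$ on $B(x,r_\tau)$. Since $\theta(x,5r_\tau)<\tau$, the $5r$-covering lemma yields

$$\mathbb P(Z_\tau)\lesssim\tau\,|\{E^*>K\tau/2\}|\lesssim1/K.$$

By Fatou's lemma, outside a set of measure $O(1/K)$, the pair $(x,r_\tau)$ is $(K+1)$-good for infinitely many integers $\tau$. Let $K\to\infty$. □

Let $\eta_{x,r}$ be $\eta$ conditioned on $\gamma(0)\in B(x,r)$. For each Borel set $\mathcal A$ of lines, the differentiation theorem gives $\eta_{x,r}(\mathcal A)\to\eta_x(\mathcal A)$ for $\mathbb P$-a.e. $x$.

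**Lemma B.3.** *If $(x,r)$ is $K$-good and $0<\varepsilon\le1$, then*

$$\eta_{x,r}\{\gamma\text{ leaves }B(x,2r)\text{ by height }\varepsilon r\}\lesssim K\sqrt\varepsilon.$$

*Proof.* Such a line has horizontal length at least $r$ in $Z=B(x,2r)\times(0,\varepsilon r)$. The $\eta$-measure of these lines is therefore at most $r^{-1}\int_Z|E_x|$.

For the charge in $B(x,4r)$ use $|g(v,z)|\lesssim z^{-1/2}|v|^{1/2-D}$. Its contribution to $\int_Z|E_x|$ is $\lesssim\sqrt\varepsilon\,r\,\mathbb P(B(x,4r))\lesssim K\sqrt\varepsilon\,r\,\mathbb P(B(x,r))$.

The field of the remaining source charge varies by $O(E_z^0(x,r))$ over $B(x,2r)\times[0,r]$. At $(x,r)$ it differs from $E^0(x,r)$ by $O(\theta(x,4r))$. It is therefore $O(K\theta(x,r))$ on $Z$, and so is $E^1$. These two fields contribute $O(K\varepsilon r\,\mathbb P(B(x,r)))$. □

### B.3 Branching forces flatness

**Lemma B.4.** *For $\eta$-a.e. line with $\gamma(0)\in\Sigma$,*

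$$\int_0^{L/2}\lambda(\gamma(z),z)\,\frac{dz}z<\infty.$$

*Proof.* Draw a pair $(\gamma,\tilde\gamma)$ from $\int\eta_x\otimes\eta_x\,d\mathbb P(x)$. For rational $\varepsilon,z_0>0$, let $\mathcal A$ be the event that $|\gamma(z)-\tilde\gamma(z)|>4z/\varepsilon$ for all $0<z\le z_0$.

Suppose $(x,r)$ is $K$-good and $\varepsilon r\le z_0$. Given that the common source lies in $B(x,r)$, both lines have law $\eta_{x,r}$. By Lemma B.3, $\mathcal A$ then has conditional probability $O(K\sqrt\varepsilon)$. Differentiating along the scales of Lemma B.2 gives $(\eta_x\otimes\eta_x)(\mathcal A)\lesssim K(x)\sqrt\varepsilon$ for a.e. $x$. Let $z_0\to0$ and then $\varepsilon\to0$. Almost every pair thus satisfies

$$\liminf_{z\to0}|\gamma(z)-\tilde\gamma(z)|/z<\infty.$$

Parametrize such a pair as $X(t),X'(t)$ by the time since departure, which is finite. There are $t_j,t_j'\to0$ with $\rho(X(t_j),X'(t_j'))\le N$ for some $N$. Lemma B.1 gives

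$$\rho(X(t_j+t),X'(t_j'+t))\le Ne^{ct}.$$

Letting $j\to\infty$ shows that $\rho(X(t),X'(t))$ is bounded on some interval $(0,t_0]$.

If the lines are distinct, then $\rho>0$ at $t_0$. Integrating Lemma B.1 now gives $\int_0^{t_0}w\lambda\,dt<\infty$. On bounded sets $w$ is bounded below, so (3) gives $dz/z\lesssim w\,dt$ along the line. This proves the claim for $\gamma$. Finally, if $\eta_x$ is not a Dirac mass, then $\eta_x$-a.e. line has such a distinct partner. □

We next compare $\lambda$ with $\beta$. For $0<\varepsilon\le1$ and $X\in B(x,2r)\times\{\varepsilon r\}$,

$$\lambda(X)\gtrsim_\varepsilon\beta(x,r)^2\,\frac{\theta(x,r)}{E_z^0(x,r)}.\tag{8}$$

Indeed, let $v$ be a unit vector with horizontal part $v_x$. If $|v_x|\ge\varepsilon/12$, then $|v\cdot(X-y)|=|v_x|\operatorname{dist}(y,H)$ for some hyperplane $H$. Otherwise $|v\cdot(X-y)|\ge\varepsilon r/2$ on $B(x,r)$. In both cases $v\cdot Mv\gtrsim_\varepsilon\theta\beta^2/r$. Also $w(X)\lesssim_\varepsilon E_z^0(x,r)/r$, which proves (8).

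### B.4 Proof of Theorem 3.2(a)

**Flatness on average.** Call a bounded function $u(r)\ge0$ *negligible* if $\int_\delta^{L/2}u(r)\,dr/r=o(\log(1/\delta))$ as $\delta\to0$.

By Lemma B.4 and dominated convergence, $\mathbb E[1_\Sigma(\gamma(0))\lambda(\gamma(r),r)]$ is negligible. By (5) and (6), so is $\mathbb E[1_\Sigma(x_0)\lambda(x_0+r\zeta,r)]$. Restricting to $|\zeta|\le1$ and using (8) shows that $\int_\Sigma\beta^2\theta/E_z^0\,d\mathbb P$ is negligible.

On a cube $I$ of diameter $r$ we have $\theta(x,r)\ge\mathbb P(I)/r^D$, and the values of $E_z^0(\cdot,r)$ are comparable. Summing over a grid of such cubes gives

$$\int\frac{E_z^0(x,r)}{\theta(x,r)}\,d\mathbb P(x)\lesssim\int E_z^0(x,r)\,dx=1.$$

By Cauchy–Schwarz,

$$\int_\Sigma\beta(x,r)\,d\mathbb P(x)\quad\text{is negligible}.\tag{9}$$

Fatou's lemma gives $\liminf_{r\to0}\beta(x,r)=0$ a.e. on $\Sigma$.

**Dimension.** The set where $\liminf_{r\to0}\log\mathbb P(B(x,r))/\log r\le D-1$ has Hausdorff dimension at most $D-1$. Suppose it does not contain almost all of $\Sigma$. Then there are $s>D-1$, $A<\infty$ and a bounded set $F\subset\Sigma$ of positive measure with $\mathbb P(B(x,r))\le Ar^s$ for all $x\in F$ and $r>0$.

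Let $\mu=\mathbb P(\cdot\mid F)$. Let $\mathrm{Ent}_j$ be its entropy, in bits, on dyadic cubes of side $2^{-j}$. Then $\mathrm{Ent}_j\ge sj-O(1)$.

For such a cube $I$ meeting $F$, let $\beta_I$ be the infimum of $\beta(x,r)$ over $x\in F\cap I$ and $\operatorname{diam}I\le r\le2\operatorname{diam}I$. The best hyperplane $H_I$ for $\mathbb P|_I$ satisfies

$$\int_I\operatorname{dist}(y,H_I)^2d\mathbb P\lesssim4^{-j}\beta_I^2\,\mathbb P(cI).$$

Fix $N$. Let $e_j$ be the $\mu$-mass of points farther than $2^{-j-N}$ from the hyperplane of their cube. The inequalities of Chebyshev and Cauchy–Schwarz give

$$e_j\lesssim_F\sum_I\min\{\mu(I),4^N\beta_I^2\mathbb P(cI)\}\lesssim2^N\Big(\sum_I\mu(I)\beta_I^2\Big)^{1/2}.$$

By (9), the Cesàro means of $e_j$ tend to zero.

The other points of $I$ occupy $O(2^{(D-1)N})$ cubes of generation $j+N$. Hence

$$\mathrm{Ent}_{j+N}-\mathrm{Ent}_j\le(D-1)N+c+DNe_j.$$

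Averaging over $j$ gives $sN\le(D-1)N+c$, which is false for large $N$. □

### B.5 Proof of Theorem 3.2(b)

**Summability on good scales.** We first show that, for every $K$ and $\mathbb P$-a.e. $x\in\Sigma$,

$$\int_0^{L/2}\beta(x,r)^2\,1_{\{(x,r)\text{ is }K\text{-good}\}}\frac{dr}r<\infty.\tag{10}$$

Choose $\varepsilon$ so that the probability in Lemma B.3 is at most $1/4$. Given $z_0$, let $\mathcal F$ be the set of lines with $\int_0^{z_0}\lambda\,dz/z\le1$. Let $\Sigma'$ be the set of $x\in\Sigma$ with $\eta_{x,r}(\mathcal F)\ge3/4$ for all $r\le z_0$. By Lemma B.4 and differentiation, these sets exhaust almost all of $\Sigma$ as $z_0\to0$.

If $x\in\Sigma'$, $r\le z_0$ and $(x,r)$ is $K$-good, then (8) gives

$$\beta(x,r)^2\lesssim_K\frac1{\mathbb P(B(x,r))}\int_{\mathcal F}1_{\{|\gamma(0)-x|\le r\}}\,\lambda(\gamma(\varepsilon r),\varepsilon r)\,d\eta.$$

Covering $B(y,r)$ by boundedly many sets of diameter $r$ shows that $\int_{B(y,r)}\mathbb P(B(x,r))^{-1}d\mathbb P(x)\lesssim1$. Integrating the last display against $d\mathbb P(x)\,dr/r$ now proves (10).

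**Rectifiability.** For a measure $\mu$ put

$$b_\mu^k(x,r)^2=\inf_V\,r^{-k-2}\int_{B(x,r)}\operatorname{dist}(y,V)^2d\mu(y),$$

where $V$ runs over affine $k$-planes. We use the following case of Edelen et al. (2025, Theorem 2.6).

> For $1\le k<D$ there are $c_1,c_2>0$ with this property. Let $\mu$ be a finite measure supported in the open unit ball, and let $\delta>0$. Suppose $\int_0^2b_\mu^k(x,r)^2\,1_{\{\mu(B(x,r))>c_1\delta r^k\}}\,dr/r\le\delta$ for $\mu$-a.e. $x$. Then some $k$-rectifiable set has complement of $\mu$-measure at most $c_2\delta$.

Part (b) is vacuous for $D=1$, so let $k=D-1\ge1$. Its hypotheses imply that $\limsup_{r\to0}\mathbb P(B(x,r))/r^k\in(0,\infty)$ for $\mathbb P$-a.e. $x\in S$.

Suppose $\mathbb P(\Sigma\cap S)>0$. Choose $A\ge1$ and a compact $F\subset\Sigma\cap S$ of positive measure on which this upper limit exceeds $1/A$ and $\mathbb P(B(x,r))\le Ar^k$ for all $r$. Summing over annuli gives $1+|E^0(x,r)|\lesssim A/r$ for $x\in F$ and $r\le L/2$.

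Fix $\delta$ with $c_2\delta<2^{-D}/A$. There is then a fixed $K$ such that $(x,r)$ is $K$-good whenever $x\in F$, $r\le L/2$ and $\mathbb P(B(x,r))>c_1\delta r^k$. By (10), we may shrink $F$, keeping positive measure, so that the part of (10) over some $(0,r_0)$ is at most $\delta/A$ on $F$.

At a density point $x$ of $F$, choose $R<r_0/4$ with $\mathbb P(F\cap B(x,R))\ge R^k/(2A)$. Restrict $\mathbb P$ to $F\cap B(x,R)$, translate $x$ to $0$, divide lengths by $2R$ and divide masses by $(2R)^k$. The resulting measure satisfies the quoted hypothesis and has mass at least $2^{-D}/A>c_2\delta$.

So $\mathbb P|_S$ charges a $k$-rectifiable set. This is impossible, since $S$ is purely unrectifiable and $\mathbb P|_S\ll\mathcal H^k$. □

## C Proof of the Main Theorem: Branching

We prove Theorem 3.2(c). Near a rectifiable point the lines fan out from the tangent plane. We show that the angles between them survive through infinitely many scales.

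### C.1 Geometry at a typical point

For $\mathbb P$-a.e. $x\in S$ there is a $k$-dimensional subspace $H$ with the following properties.

- **(R1)** As $r\to0$, the measures $r^{-k}\mathbb P(x+r\,\cdot)$ converge vaguely to a positive multiple of $\mathcal H^k|_H$. Also $\mathbb P(B(x,r))\lesssim_xr^k$ for all $r$.
- **(R2)** $\int_0^1b^k_{\mathbb P}(x,r)^2\,dr/r<\infty$.

Property (R1) is the tangent-plane theorem. For $k=0$, (R2) follows from Fubini's theorem with $V=\{x\}$.

For $k\ge1$, Tolsa (2015, Theorem 1.1) proves that $\int_0^\infty b_\mu^k(x,r)^2dr/r<\infty$ $\mu$-a.e. whenever $\mu\ll\mathcal H^k$ is finite and carried by a $k$-rectifiable set. To allow for the rest of $\mathbb P$, take a compact $F\subset S$ with $F=\operatorname{supp}\mathbb P|_F$, on which the growth bound in (R1) is uniform. Such sets exhaust $\mathbb P|_S$.

Let $d_F=\operatorname{dist}(\cdot,F)$. Redistribute the mass at each $y\notin F$ according to $\mathbb P$ conditioned on $F\cap B(y,2d_F(y))$. This gives a finite measure $\mu$ with $\mathbb P|_F\le\mu\ll\mathbb P|_F$. For $x\in F$,

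$$b_{\mathbb P}^k(x,r)^2\lesssim b_\mu^k(x,3r)^2+r^{-k-2}\int_{B(x,r)}d_F^2\,d\mathbb P.$$

The integral of the last term against $d\mathbb P|_F\,dr/r$ is $\lesssim_F\int_{F^c}d_F^2\int_{d_F}^\infty r^{-3}dr\,d\mathbb P<\infty$. This proves (R2).

Until the end of §C.2, fix such a point, take it as the origin, and let constants depend on it.

Let $H_j$ be an optimal $k$-plane at radius $r_j=2^{-j}$, and put $b_j=b^k_{\mathbb P}(0,r_j)$. Then $\sum b_j^2<\infty$. By (R1) and Chebyshev's inequality, for $j\ge j_0$ the ball $B(0,r_{j+1})$ contains $k+1$ points in uniformly general position, each within $O(b_jr_j)$ of both $H_j$ and $H_{j+1}$. Hence

$$\operatorname{dist}(y,H_{j+1})\le\operatorname{dist}(y,H_j)+O\big(b_j(r_j+|y|)\big).$$

Summing over dyadic annuli gives

$$f_j^2:=r_j^{1/2}\int\frac{\operatorname{dist}(y,H_j)^2}{(r_j+|y|)^{k+5/2}}\,d\mathbb P\lesssim r_j^{1/2}+\sum_{i=j_0}^j2^{-(j-i)/2}\Big(\sum_{l=i}^jb_l\Big)^2.$$

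By Cauchy–Schwarz, $\sum f_j^2<\infty$. Set $f(r)=f_j+r$ for $r_{j+1}<r\le r_j$, so that

$$\int_0^Rf(r)^2\,\frac{dr}r\to0\qquad(R\to0).\tag{11}$$

### C.2 Angles survive

Write $X=X_\parallel+X_\perp$ with $X_\parallel\in H$ and $X_\perp\perp H$. Put $\varrho=|X_\perp|$ and $\omega=X_\perp/\varrho$.

The angle $\omega$ lies on a hemisphere with pole $e_z$. With the metric $|d\omega|/\omega_z$, this hemisphere is a hyperbolic space of dimension $D-k\ge1$. The hyperbolic length of $d\omega(v)$ is $|\Pi_0v|/z$, where $\Pi_0$ is the orthogonal projection onto $(H\oplus\mathbb R\omega)^\perp$.

For $A\ge1$ define the cone

$$\Gamma_A=\{|X_\parallel|\le A\varrho,\ d(\omega,e_z)\le A\}.$$

Put $q=n-k\ge2$. A uniformly charged $H$ creates a field proportional to $X_\perp/\varrho^q$. By (R1), whose growth bound controls the tails, there is $c_x>0$ such that

$$\varrho^{q-1}E=c_x\omega+o(1),\qquad n\varrho^qM=c_x(\Pi_H+q\,\omega\otimes\omega)+o(1),\tag{12}$$

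uniformly as $\varrho\to0$ in $\Gamma_A$. Here $\Pi_H$ is the projection onto $H$.

Near the vertex, $s=\log\varrho$ is therefore an increasing clock in $\Gamma_A$, with $dt/ds\sim\varrho^q/c_x$. In this clock $\omega$ moves at speed $o(1)$, and $X_\parallel$ moves at speed $o(\varrho)$.

Call $X$ *$(A,R)$-tame* if $\varrho(X)\le R$ and its forward trajectory stays in $\Gamma_A$ until $\varrho=R$. Let $\Psi_R(X)$ be its angle at that moment.

**Lemma C.1.** *Given $A,N\ge1$, there is $A'$ such that the following holds for each $\delta>0$ and all sufficiently small $R$. If $X$ is $(A,R)$-tame, then every point within distance $N$ of $X$ that has $\varrho\le R$ is $(A',R)$-tame. Any two such points satisfy*

$$d(\Psi_RX',\Psi_RX'')\ge\tfrac12\,d(\omega(X'),\omega(X''))-\delta.$$

*Proof.* Constants may depend on $A$ and $N$.

**Tameness.** The trajectory of $X$ reaches $\varrho=R$ in time $o(1)$. Until then, Lemma B.1 keeps the other trajectory within distance $N+1$, hence in a fixed larger cone. At that moment its $\varrho$ is comparable to $R$. Any remaining $s$-time is bounded, so (12) proves tameness.

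**The slow directions.** Consider a tame trajectory. Let $\Pi$ be the spectral projection of $M$ onto its $D-k$ smallest eigenvalues. By (12), $\Pi-\Pi_0=o(1)$ and the spectral gap is $\asymp\varrho^{-q}$. With $f=f(\varrho)$, we claim that

$$\varrho^q\|M\Pi\|\lesssim f^2,\qquad\|d\Pi/ds\|\lesssim f.\tag{13}$$

Take $j$ with $r_{j+1}<\varrho\le r_j$. Let $\widetilde\Pi$ project onto the directions normal to the affine span of $X$ and $H_j$. It has rank $D-k$. For $a=X-y$ we have $|\widetilde\Pi a|\le\operatorname{dist}(y,H_j)$ and $|a|\asymp\varrho+|y|$. The definition of $f_j$, Cauchy–Schwarz and (3) give

$$\varrho^q\operatorname{tr}(\widetilde\Pi M\widetilde\Pi)\lesssim f^2,\qquad\varrho^{q-1}|\widetilde\Pi E|\lesssim f.$$

The second estimate uses $\int(\varrho+|y|)^{k+5/2-2n}d\mathbb P\lesssim\varrho^{5/2-2q}$, which holds because $q\ge2$.

The min–max principle gives the first bound in (13), and the spectral gap gives $\|\Pi-\widetilde\Pi\|\lesssim f$. So the velocity $V=dX/ds$ satisfies $|V|\lesssim\varrho$ and $|\Pi V|\lesssim\varrho f$. Differentiating $M$ under the integral, we get

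$$\Big\|\frac{dM}{ds}\Pi\Big\|\lesssim\int\Big(\frac{\varrho\,|\Pi a|}{|a|^{n+2}}+\frac{|\Pi V|}{|a|^{n+1}}\Big)d\mathbb P\lesssim\varrho^{-q}f.$$

The last step uses Cauchy–Schwarz and the first bound in (13). The derivative of $\Pi$ is bounded by a constant times this quantity divided by the gap. This proves (13).

**The linearized flow.** Let $v(t)$ solve $\dot v=(\nabla E)v$, and put $\xi=v/z$, with initial value $\xi_0$. By (3) and $\nabla E^0=wI-nM$,

$$\frac{d\xi}{ds}=-n\frac{dt}{ds}M\xi+O(\varrho^2|\xi|).$$

By (12), for small $R$,

$$\frac d{ds}|\xi|^2\le-|(I-\Pi)\xi|^2+O(\varrho^2|\xi|^2).$$

Thus $|\xi|\le2|\xi_0|$ and $\int|(I-\Pi)\xi|^2ds\lesssim|\xi_0|^2$. Since $\Pi\,(d\Pi/ds)\,\Pi=0$, (13) gives

$$\Big|\frac d{ds}|\Pi\xi|\Big|\lesssim f\,|(I-\Pi)\xi|+f^2|\xi|.$$

By (11), the total change of $|\Pi\xi|$ is $o(1)|\xi_0|$ as $R\to0$, however small the initial scale is.

Stopping exactly on $\varrho=R$ adds to $\xi$ a multiple of $E$ of size $O(|\xi|)$. By (12), its $\Pi_0$-component is $o(|\xi|)$. In hyperbolic norms we conclude that

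$$\big|\,|d\Psi_R(v)|-|d\omega(v)|\,\big|\le o(1)|v|.\tag{14}$$

By the first step, this holds uniformly on any fixed hyperbolic neighbourhood of $X$ within $\{\varrho\le R\}$.

**Finite distances.** Consider the slice through $X'$ on which $X_\parallel$ and $\varrho$ are constant. The map $\omega$ identifies it isometrically with the hemisphere. On its ball of radius $10N$ about $X'$, (14) shows that $\Psi_R$ is a local diffeomorphism that changes lengths by factors in $[1/2,2]$.

Lifting geodesic rays gives a $2$-Lipschitz inverse branch on the open ball of radius $5N$ about $\Psi_RX'$. By connectedness, this branch inverts $\Psi_R$ on the ball of radius $2N$ about $X'$. That ball contains the point $Y$ of the slice with $\omega(Y)=\omega(X'')$. Therefore

$$d(\Psi_RX',\Psi_RY)\ge\tfrac12d(\omega(X'),\omega(X'')).$$

The segment from $Y$ to $X''$ has bounded hyperbolic length, constant $\omega$ and $\varrho\le R$. By (14), $d(\Psi_RY,\Psi_RX'')=o(1)$. □

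### C.3 Trajectories remain in a cone

Cones and tameness now refer to the point $x$ under discussion. By (R1), $(x,r)$ is $K_0$-good for all small $r$, with $K_0$ depending only on $D$.

**Lemma C.2.** *For $\mathbb P$-a.e. $x\in S$ there is $A$ such that, for arbitrarily small $R$, all points $(x,r)$ with $0<r\le R$ are $(A,R)$-tame.*

*Proof.* **An alternative.** Fix $A\ge1$, and let $R$ be small depending on $x$ and $A$. We claim that either all $(x,r)$ with $r\le R$ are $(6A,R)$-tame, or some $(6A,R)$-tame point $(x,r)$ satisfies

$$d(\Psi_R(x,r),e_z)=A.\tag{15}$$

Suppose the second option fails. Let $J$ be the set of $r$ such that every $(x,r')$ with $r\le r'\le R$ is $(6A,R)$-tame and has $d(\Psi_R(x,r'),e_z)<A$. Then $R\in J$, and $J$ is closed in $(0,R]$ by continuous dependence.

For $r\in J$, the trajectory keeps $|X_\parallel|\le\varrho$. Suppose it contains a point $Y$ with $d(\omega(Y),e_z)=6A$. The distance from $Y$ to $(x,\varrho(Y))$ is bounded in terms of $A$. Lemma C.1 with $\delta=1/2$ then gives $2A>3A-1/2$, which is false. So the trajectory stays in the interior of $\Gamma_{6A}$, and $J$ is open. Thus $J=(0,R]$, which proves the claim.

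**The second option is rare.** Suppose (15) holds. Since $\omega$ moves at speed $o(1)$, we have $r\le R/100$ for small $R$. The trajectory reaches a point $Y$ of height $R/\cosh A$ at horizontal distance at least $R\tanh A$ from $x$.

By Lemma B.3, with $\eta_{x,r}$-probability at least $1/2$ a line passes within hyperbolic distance $N_0=N_0(D,L)$ of $(x,r)$. By Lemma B.1, it later passes within $N_0+1$ of $Y$. For large $A$, this gives $\eta_{x,r}(\mathcal T)\ge1/2$, where

$$\mathcal T=\{\gamma:\ |\gamma(z)-\gamma(0)|\ge R/2\text{ for some }z\le cR/\cosh A\}.$$

On the other hand, Lemma B.3 at radius $R/8$ gives $\eta_{x,R/8}(\mathcal T)\lesssim(\cosh A)^{-1/2}$. Here the constants depend only on $D$ and $L$.

Let $S'$ be the set of typical points where the lemma fails. At each of them, both estimates hold for all sufficiently small $R$. Let $S'_R\subset S'$ consist of the points where they hold for all radii up to $R$. These sets increase to $S'$ as $R\to0$.

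Apply the Besicovitch covering theorem to the balls $B(x,r)$ from (15). Then cover the $R/100$-neighbourhood of $S'_R$ by boundedly overlapping balls of radius $R/8$ centred in $S'_R$. With $\mathbb P^*$ denoting outer measure, we get

$$\mathbb P^*(S'_R)\lesssim\eta\big(\mathcal T\cap\{\operatorname{dist}(\gamma(0),S'_R)\le R/100\}\big)\lesssim(\cosh A)^{-1/2}.$$

Let $R\to0$ and then $A\to\infty$. □

### C.4 Proof of Theorem 3.2(c)

Fix $x$ and $A$ as in Lemma C.2. By differentiation we may assume that $\eta_{x,r}\to\eta_x$ weakly. Suppose $\eta_x(\{\gamma\})=p>0$.

Choose $\varepsilon$ so that the probability in Lemma B.3 is at most $p/4$ for $K=K_0$. The set $W_r=B(x,2r)\times\{\varepsilon r\}$ lies within a fixed distance $N$ of $(x,r)$. Under $\eta_{x,r}$, the crossing point has density at most $E_z/\mathbb P(B(x,r))\lesssim_\varepsilon r^{-D}$ on $W_r$.

Since $D-k\ge1$, there is therefore $\delta>0$, independent of $r$, with this property: the lines that cross $W_r$ at an angle in any given ball of radius $4\delta$ have probability at most $p/4$.

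Fix a radius $R$ from Lemma C.2 that is small enough for Lemma C.1 with these $A,N,\delta$. For any neighbourhood of $\gamma$ and small $r$, the lines in it that cross $W_r$ have probability greater than $p/4$. Two of them must cross at angles more than $4\delta$ apart. By Lemma C.1, they stay in $\Gamma_{A'}$ and reach $\varrho=R$ at angles at least $\delta$ apart.

Shrink the neighbourhood and let $r\to0$. By compactness and continuous dependence, $\gamma$ contains two distinct points with $\varrho=R$, below each of which it lies in $\Gamma_{A'}\cap\{\varrho\le R\}$. But $\varrho$ increases strictly along lines in this set. This contradiction completes the proof of Theorem 3.2. □

## D Proof of the Finite-Chain Bounds

*Proof of Theorem 3.4(a).* By the Poisson semigroup property, a plate carrying $p_h*\nu$ creates, on either side, the same field as a plate carrying $\nu$ placed a distance $h$ farther away.

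Seen from the slab, the copies of $p_h*\mathbb Q$ at heights $2jL$ thus act as copies of $\mathbb Q$ at $-h,-h-2L,\dots$ and $h+2L,h+4L,\dots$. They cancel exactly the negative plates with $|j|>C$. Likewise, the copies of $-p_h*\mathbb P$ cancel the positive plates with $|j|>C$. In a symmetric partial sum, only a bounded number of distant plates remain uncancelled, and their fields tend to zero. □

From now on, constants may depend on $\mathbb P$ and $\mathbb Q$, but not on $C$. Put $R=h^{D/(D+1)}$, so that $(R/h)^D=1/R$. The flux measure of $E_C$ on lines is

$$\sigma=\int\eta_x^C\,d\mathbb P(x)+\int\eta_x^C\,d(p_h*\mathbb Q)(x).\tag{16}$$

Its endpoint measure is $\mathbb Q+p_h*\mathbb P$. In particular, $\widehat{\mathbb Q}_C\le\mathbb Q+p_h*\mathbb P$.

*Proof of (b).* Each capacitor is neutral, so for large $|x|$ the field of the $j$th one is $O((|x|+|j|)^{-D-1})$. Hence $|E_C|\lesssim|x|^{-D}$.

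For large $R$, a line from $\operatorname{supp}\mathbb P$ that ends outside $B(0,R)$ has horizontal length at least $R/2$ over the annulus $R/2\le|x|\le R$. The integral of $|E_{C,x}|$ over this part of the slab is $O(1)$. So these lines have flux $O(1/R)$. Since $p_h\le\kappa h^{-D}$,

$$\mathrm{TV}(\widehat{\mathbb Q}_C,\mathbb Q)\le(p_h*\mathbb P)(B(0,R))+\widehat{\mathbb Q}_C\{|x|>R\}\lesssim(R/h)^D+1/R=2/R.\qquad\square$$

*Proof of (c).* **The far field.** Let $m\ne0$ be the mean of $\mathbb P$ minus the mean of $\mathbb Q$. Write $E_C=-\nabla\varphi_C$, using the point-charge potential $\kappa|X|^{1-D}/(D-1)$. For large $|x|$, Taylor's formula shows that the $j$th capacitor contributes

$$(m\cdot g_x-Lg_z)(x,z-2jL)+O\big((|x|+|j|)^{-D-1}\big)$$

to $\varphi_C$. This expansion can be differentiated in $x$, gaining one power of decay. It follows that $|\varphi_C|\lesssim|x|^{1-D}$ for large $|x|$. Since $h/R\to\infty$, Riemann sums give

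$$R^{D-1}\varphi_C(Ru,z)\to\psi(u)=c_0\frac{m\cdot u}{|u|^D}.$$

The convergence includes first $u$-derivatives, and is locally uniform for $u\ne0$ and uniform in $z$.

Next, $G_z\lesssim e^{-\pi|x|/(2L)}$ for $|x|\ge1$. To see this, compare $G_z$ on each half-slab $\{v\cdot x\ge1\}$, $|v|=1$, with the positive harmonic function $e^{-\pi v\cdot x/(2L)}\cos\frac{\pi(z-L/2)}{2L}$. By part (a) and (4), $E_{C,z}\le2\kappa h^{-D}$ on $|x|\ge\varepsilon R/2$, for fixed $\varepsilon>0$ and large $C$.

In the variables $u=x/R$ and $\tau=t/h^D$, trajectories therefore satisfy

$$\frac{du}{d\tau}=-\nabla\psi(u)+o(1),\qquad0<\frac{dz}{d\tau}\le2\kappa,$$

on compact sets away from $u=0$.

**Tracing distant endpoints backward.** Let $\vartheta$ be the angle between $u$ and $m$. The radial and angular components of $-\nabla\psi$ are

$$c_0|m|(D-1)|u|^{-D}\cos\vartheta,\qquad c_0|m|\,|u|^{-D}\sin\vartheta.$$

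For $\vartheta<\pi/4$, the backward flow decreases $|u|$ and does not increase $\vartheta$. Fix $s>0$ so small that backward trajectories from

$$U=\{s/2<|u|<s,\ \vartheta<\pi/4\}$$

reach the origin within time $L/(4\kappa)$.

Fix a small $\varepsilon$. By Gronwall's inequality, for large $C$ every line ending in $RU$ can be traced backward to a point with $|x|\approx\varepsilon R$ and $\vartheta\le\pi/3$. On the way its height drops by at most $L/2$, so it stays in the slab. At that point $\varphi_C\gtrsim(\varepsilon R)^{1-D}$.

The potential decreases along lines, and $|\varphi_C|\lesssim|x|^{1-D}$ far away. Hence the line started in $B(0,c\varepsilon R)$, with $c$ independent of $\varepsilon$.

The lines ending in $RU$ have $\sigma$-measure $(p_h*\mathbb P)(RU)\gtrsim(R/h)^D$. The second term of (16) accounts for at most $(p_h*\mathbb Q)(B(0,c\varepsilon R))\lesssim\varepsilon^D(R/h)^D$ of this. Choosing $\varepsilon$ small gives

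$$\widehat{\mathbb Q}_C(RU)\gtrsim(R/h)^D=1/R.$$

This mass lies at distance $\gtrsim R$ from the origin and from $\operatorname{supp}\mathbb Q$. Since $R\asymp C^{D/(D+1)}$, all the claims in (c) follow. □
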